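# Optimal Error Sensitivity in Strategyproof Classification with Advice

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner that collects labels from strategic agents may also receive advice about which classifier is best. Balkanski and Zhu showed that, with three or more labelings, improving the approximation ratio under correct advice (consistency) conflicts with keeping it small under arbitrary advice (robustness). We determine how fast the ratio must then grow. Call a mechanism $\sigma$ sensitive if its risk is at most a constant times the optimal risk plus $\sigma$ times the risk of the advice.

For $n\ge2$ agents with shared inputs and consistency $\alpha\in[1,3-2/n]$, the best sensitivity of a randomized strategyproof mechanism, in the worst case over classes of $K\geq 3$ labelings, is exactly
$$\frac{K-2}{K-1}\cdot\frac{3-2/n-\alpha}{2-2/n}.$$
As $K$ grows, a coin flip between the advice and a random dictator therefore becomes optimal. When $n\ge K-1$ agents may hold different inputs, the infimum is $(K-2)/(K-1)$ for every $\alpha>1$. For homogeneous linear regression with absolute loss, coefficients in $[0,1]^d$, and $n\ge d\ge 2$ agents with different inputs, the sensitivity is at least $1-1/d$. The lower bounds assume only strategyproofness in expectation.

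## 1 Introduction

Consider a firm that wants to update a deployed classifier using labels collected by its branches. Each branch cares about accuracy on its own data and may alter its labels to steer the update. A strategyproof learning mechanism removes this incentive at some cost in accuracy [5, 11]. For binary classification in which all $n$ agents label the same points, the benchmark is the random dictator, whose approximation ratio is $3-2/n$ [10, 11].

The deployed classifier is itself a guess at the best one. Balkanski and Zhu [2] model such a guess as advice. For constant functions, homogeneous linear functions of one variable, and classes of two labelings, they obtain ratio $1+\gamma$ when the advice is optimal and $1+4/\gamma$ always, for any $\gamma\in(0,2]$. With three labelings, they show that consistency below $3-2/n$ forces robustness $\Omega(n)$. That bound is for granular mechanisms, whose probabilities are multiples of a fixed number.

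This impossibility does not say how much harm inaccurate advice must do. If the advice is a $\rho$ approximation, following it gives ratio $\rho$. One could hope for a mechanism with consistency $1.1$ and ratio $O(1)+\rho/100$, which would still repair almost all of a large error. We show that no such mechanism exists in general, and we find the best coefficient of $\rho$.

**The model.** Agents hold public inputs and private labels, and each minimizes the risk on its own data. A mechanism receives the reported dataset $S$ and advice $\tilde f$, and returns a possibly random function from a given class. Let $R(f,S)$ be the average loss of $f$ on $S$, and let $\mathrm{OPT}(S)$ be its minimum over the class. A mechanism is $\sigma$ *sensitive* if its expected risk is always at most
$$\kappa\cdot \mathrm{OPT}(S)+\sigma\cdot R(\tilde f,S)$$
for some $\kappa$ that does not depend on the data. Bounded robustness is the case $\sigma=0$, and returning the advice gives $\sigma=1$.

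**Our results.** Write a consistency $\alpha\in[1,3-2/n]$ as $\alpha=1+w(2-2/n)$ with $w\in[0,1]$. A simple mechanism with this consistency runs the random dictator with probability $w$ and otherwise returns the advice. It is $1-w$ sensitive. Our first main result says how far this coin flip can be improved.

> **Theorem.** Let $n\ge2$, $K\ge3$, $w\in[0,1]$, $\alpha=1+w(2-2/n)$, and
> $$\sigma^*=(1-w)\,\frac{K-2}{K-1}.$$
> With shared inputs, every class of $K$ labelings has a strategyproof mechanism that is $\alpha$ consistent and $\sigma^*$ sensitive. There is a class of $K$ labelings for which no strategyproof $\alpha$ consistent mechanism is $\sigma$ sensitive with $\sigma<\sigma^*$.

The formula vanishes at $K=2$, where the mechanisms of [2] apply, and at $w=1$, where the random dictator applies. With three labelings and consistency near $1$, about half of the error of the advice must remain.

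The hard class has VC dimension one, and the number of points per agent needed for the bound does not depend on $n$. The bound also applies to moderately wrong advice: it forces a ratio of essentially $1+\sigma^*(\rho-1)$ throughout the range $\rho>1$ (Corollary 5).

Our second main result concerns agents with different inputs. Here, giving up consistency does not improve the sensitivity at all. The same obstruction applies to regression.

> **Theorem.** Let $n\ge d\ge2$ and allow agents to hold different inputs.
> 1. For $\gamma\in(0,2]$, every class of $K=d+1$ labelings has a strategyproof mechanism that is $1+\gamma$ consistent and $(1+\gamma)(1-1/d)$ sensitive.
> 2. For some class of $d+1$ labelings, and for homogeneous linear regression with absolute loss and coefficients in $[0,1]^d$, every strategyproof $\sigma$ sensitive mechanism has $\sigma\ge1-1/d$. If it is deterministic, then $\sigma\ge1$.

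| Function class | Inputs | Consistency | Infimum of sensitivity |
|---|---|---|---|
| Two labelings [2] | shared | any $\alpha>1$ | $0$ |
| $K\ge3$ labelings | shared | $1+w(2-2/n)$ | $(1-w)\frac{K-2}{K-1}$ |
| $K\ge3$ labelings, $n\ge K-1$ | arbitrary | any $\alpha>1$ | $\frac{K-2}{K-1}$ |
| Homogeneous linear, $d=1$ [2] | arbitrary | any $\alpha>1$ | $0$ |
| Homogeneous linear, coefficients in $[0,1]^d$, $n\ge d$ | arbitrary | any | at least $1-\frac1d$ |

*Table 1: Bounds for randomized strategyproof mechanisms. The rows for $K$ labelings are worst case over the class.*

Particular classes may admit better mechanisms than the worst class of their size. For regression with $d\ge2$, we do not prove a matching upper bound and we do not treat unbounded coefficients.

**Related work.** The learning model is due to Dekel et al. [5] and Meir et al. [11], and mechanism design with predictions goes back to [1, 12]. Christodoulou et al. [4] proposed measuring advice by its own approximation ratio $\rho$. Balkanski and Zhu [2] give error-dependent upper bounds for regression. Their proof for randomized classification exhibits ratios that grow with the number of points, but it needs granularity and does not identify the optimal rate. Huang et al. [8] recently obtained tight ratios for linear regression with one point per agent, squared social loss, and no advice.

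Our mechanism mixes dictatorships with votes between two alternatives, which are instances of the two kinds of rule in Gibbard's characterization for ordinal preferences [7]. The vote is a weighted form of the two-labeling rule of [2]. The hard class for shared inputs, and the use of a nearly indifferent dissenter, extend the three-labeling instances of [10, 2].

The main work is in the lower bounds. Gibbard's characterization does not cover mechanisms that use the intensity of preferences. Hylland's random dictatorship theorem [9, 6] covers them but requires unanimity. This corresponds to the case $\sigma=0$, for which we claim no novelty. A mechanism with $\sigma>0$ may overrule all the agents in favor of the advice.

The closest technique is that of Chen and Wang [3]. They study unanimous rules on strictly convex bodies through the support functions of the agents' menus and their planar projections. We use the same objects, but our argument rests on an additivity identity (Lemma 7) that needs neither unanimity nor strict convexity.

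## 2 Preliminaries

Agent $i\in[n]$ holds a multiset $S_i$ of labeled points, and $S=\uplus_iS_i$. Inputs may repeat. They are *shared* if all agents have the same multiset of inputs. Define
$$L_i(f)=\sum_{(x,y)\in S_i}|f(x)-y|,\qquad L(f)=\sum_iL_i(f),\qquad R(f,S)=L(f)/|S|.$$
In classification, labels and predictions lie in $\{0,1\}$, so $L_i$ counts mistakes. The loss of a random function is its expected loss. A mechanism is *strategyproof* if, for every advice and all reports of the others, no agent can lower its loss by changing its labels.

**Consistency and sensitivity.** A mechanism $\mathcal M$ is $\alpha$ *consistent* if $R(\mathcal M(S,\tilde f),S)\le\alpha\,\mathrm{OPT}(S)$ whenever $\tilde f$ is optimal. It is $\sigma$ *sensitive* if there is $\kappa\ge0$ such that
$$R(\mathcal M(S,\tilde f),S)\le\kappa\,\mathrm{OPT}(S)+\sigma R(\tilde f,S)\qquad\text{for all }S,\tilde f.$$
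The constant $\kappa$ may depend on $n$ and the class, but not on the inputs, their number, or the labels.

For constant functions, [2] measures the error by $\eta$, the distance from the advice to an optimal function divided by $\mathrm{OPT}(S)$. This extends to any class if distance means average absolute difference on the inputs. By the triangle inequality, $\eta$ and $\rho=R(\tilde f,S)/\mathrm{OPT}(S)$ differ by at most $1$. Thus $\sigma$ is also the coefficient of $\eta$ in the approximation ratio.

**Truthful maps.** Both lower bounds pass to the following continuous setting. Let $\mathcal U\subseteq\mathbb R^D$ be a closed convex cone. A bounded map $F:\mathcal U^N\to\mathbb R^D$ is *truthful* if
$$\langle u_i,F(u_i,u_{-i})\rangle\ge\langle u_i,F(u_i',u_{-i})\rangle$$
for every player $i\in[N]$ and all reports. For a nonempty set $A$ of players, $u^A$ means that all its members report $u$. The next fact is standard.

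**Observation 1.** *Fix the reports outside $A$. Among all joint reports of $A$, the report $u^A$ maximizes $\langle u,F\rangle$. Likewise, in a strategyproof mechanism, a set of agents with the same inputs minimizes the loss with respect to labels $y$ when all of them report $y$.*

*Proof.* Start from any joint report and switch the members to $u$, or to $y$, one at a time. By truthfulness, no switch worsens the objective. ∎

Given the reports $z$ outside $A$, let $h_A(u\mid z)=\langle u,F(u^A,z)\rangle$. By Observation 1, this is the maximum of $\langle u,\cdot\rangle$ over the *menu* of outcomes that $A$ can reach. It is therefore convex, positively homogeneous and Lipschitz in $u$, with subgradient $F(u^A,z)$. Integrating the subgradient gives the usual envelope formula: for $u,v\in\mathcal U$ and $s\ge0$,
$$h_A(u+sv\mid z)-h_A(u\mid z)=\int_0^s\langle v,F((u+rv)^A,z)\rangle\,dr.\tag{1}$$

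We often take disjoint nonempty sets $A,B$ and fix all other reports. We then write $G(u,v)$ for the outcome at $(u^A,v^B)$, and
$$h_A(u\mid v)=\langle u,G(u,v)\rangle,\qquad h_B(v\mid u)=\langle v,G(u,v)\rangle.$$

**Lemma 1.** *Let $v,v'\in\mathcal U$ and $\varphi(u)=h_A(u\mid v')-h_A(u\mid v)$. For all $u\in\mathcal U$ and $s\ge0$,*
$$\varphi(u+sv)\le\varphi(u)\le\varphi(u+sv').$$

*Proof.* By (1),
$$\varphi(u+sv)-\varphi(u)=\int_0^s\langle v,\,G(u+rv,v')-G(u+rv,v)\rangle\,dr.$$
The integrand is nonpositive by Observation 1 applied to $B$. Exchanging $v$ and $v'$ gives the other inequality. ∎

## 3 Strategyproof classification with inaccurate advice

Section 3.1 gives the mechanism behind both upper bounds. Section 3.2 proves that it is optimal for shared inputs.

### 3.1 The Dictator or Challenger mechanism

**Description of the mechanism.** The mechanism either consults one random agent or draws a random challenger to the advice. The challenger wins only with a supermajority.

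> **Mechanism 1: Dictator or Challenger ($\mathrm{DoC}_{w,\gamma}$)**
>
> **Input:** class $\mathcal C$ of $K\ge2$ labelings, $w\in[0,1]$, $\gamma\in[0,2]$, dataset $S$, advice $\tilde c$.
> 1. With probability $w$, draw an agent $i$ uniformly and return a minimizer of $L_i$.
> 2. Otherwise, draw $c$ uniformly from $\mathcal C\setminus\{\tilde c\}$. Give each agent a weight equal to the number of its points on which $c$ and $\tilde c$ differ.
> 3. Let $W_+$ be the total weight of agents with $L_i(c)<L_i(\tilde c)$, and let $W_-$ be the remaining weight. Return $c$ if $2W_-\le\gamma W_+$, and $\tilde c$ otherwise.

**The analysis of the mechanism.**

**Theorem 2.** *$\mathrm{DoC}_{w,\gamma}$ is strategyproof.*

*(a) With shared inputs, $\mathrm{DoC}_{w,0}$ is $1+w(2-2/n)$ consistent and $(1-w)\frac{K-2}{K-1}$ sensitive, with $\kappa=2n-1$.*

*(b) With arbitrary inputs and $\gamma\in(0,2]$, $\mathrm{DoC}_{0,\gamma}$ is $1+\gamma$ consistent and $(1+\gamma)\frac{K-2}{K-1}$ sensitive, with $\kappa=1+4/\gamma$.*

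We first analyze a single vote. For $\gamma>0$, these are the guarantees of [2] for two labelings.

**Lemma 3.** *Let $\hat c$ be the winner of the vote between $c$ and $\tilde c$. Then $L(\hat c)\le(1+\gamma)L(\tilde c)$. If $\gamma>0$, then also $L(\hat c)\le(1+4/\gamma)L(c)$. If inputs are shared, then also $L(\hat c)\le(2n-1)L(c)$.*

*Proof.* At each point where $c$ and $\tilde c$ differ, exactly one of them errs. Hence
$$L(\tilde c)\ge W_+/2,\qquad L(c)\ge W_-/2,\qquad -W_+\le L(c)-L(\tilde c)\le W_-.$$
If $c$ wins, then $L(c)\le L(\tilde c)+\gamma W_+/2\le(1+\gamma)L(\tilde c)$, and the other claims are trivial.

If $\tilde c$ wins, the first claim is trivial and $L(\tilde c)\le L(c)+W_+$. For $\gamma>0$, we have $W_+<2W_-/\gamma\le4L(c)/\gamma$. With shared inputs, all weights are equal and $W_->0$, so $W_+\le(n-1)W_-\le2(n-1)L(c)$. ∎

*Proof of Theorem 2.* The random choices and the weights do not depend on the labels. A dictator cannot gain by lying. In a vote, a lie can only move an agent's weight away from a labeling that it weakly prefers. So the mechanism is strategyproof.

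Let $c^*$ be optimal. We recall the analysis of the random dictator with shared inputs [11]. The favorite labeling of agent $i$ is within Hamming distance $2L_i(c^*)$ of $c^*$, so its total loss is at most $L(c^*)+2(n-1)L_i(c^*)$. The average over $i$ is $(3-2/n)L(c^*)$.

Together with the first claim of Lemma 3, this gives both consistency bounds. Each is at most the stated $\kappa$, so the sensitivity bounds hold when $\tilde c$ is optimal.

Otherwise, the challenger equals $c^*$ with probability $1/(K-1)$, and the winner then has loss at most $\kappa L(c^*)$. For any other challenger, the winner has loss at most $(1+\gamma)L(\tilde c)$. Averaging, and using $3-2/n\le2n-1$ in (a), completes the proof. ∎

### 3.2 Lower bound on the consistency-sensitivity tradeoff

Let $d=K-1$. The class $\mathcal C_K=\{c_0,\dots,c_d\}$ has input space $\{0,\dots,d\}$, and $c_j(x)=1$ exactly when $x=j$. The shared input $X_k$ consists of $k$ copies of each point. We call the copies of $j$ *block $j$*. An agent with $r_l$ ones in block $l$, for $l=0,\dots,d$, has
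$$L_i(c_j)=k+\sum_{l=0}^dr_l-2r_j.\tag{2}$$

**Theorem 4.** *For all $K\ge3$ and $\varepsilon>0$ there is $k_0$ such that the following holds for all $k\ge k_0$, $n\ge2$ and $w\in[0,1]$. Let $\mathcal M$ be a strategyproof, $1+w(2-2/n)$ consistent mechanism for $\mathcal C_K$ on $X_k$, and let $\sigma^*=(1-w)\frac{K-2}{K-1}$. Then there is $j\in[d]$ such that, given advice $c_0$, $\mathcal M$ returns $c_j$ with probability at most $1-\sigma^*+\varepsilon$ on every dataset.*

The following consequence, together with Theorem 2(a), proves the first main result.

**Corollary 5.** *In the setting of Theorem 4, for each $r\in[k]$ there is a dataset $S$ on which the advice $c_0$ has ratio $\rho=(k+r)/(k-r)$ and*
$$R(\mathcal M(S,c_0),S)\ge\mathrm{OPT}(S)+(\sigma^*-\varepsilon)\big(R(c_0,S)-\mathrm{OPT}(S)\big).$$
*In particular, a strategyproof, $1+w(2-2/n)$ consistent, $\sigma$ sensitive mechanism for $\mathcal C_K$ on all shared inputs has $\sigma\ge\sigma^*$.*

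*Proof.* Give every agent $r$ ones in block $j$ and no other ones. By (2), $c_j$ costs each agent $k-r$, and every other labeling costs $k+r$. Theorem 4 gives the inequality. For $r=k$ we have $\mathrm{OPT}(S)=0$ and $\rho=\infty$, so $\sigma\ge\sigma^*-\varepsilon$. Now let $\varepsilon\to0$. ∎

The proof of Theorem 4 measures how far a menu is from being centrally symmetric. We show that this asymmetry is additive over players. Consistency prevents a lone dissenter from moving the outcome far from the advice, so each player contributes little. But the menu of all players together must be very asymmetric if it contains the advice and can give every other labeling a large probability.

In Lemmas 6 and 7, $F$ is any truthful map with $\mathcal U=\mathbb R^D$. We first describe how one set of players can change the menu of another.

**Lemma 6.** *Let $v,v'$ be linearly independent, let $q=v'-v$, and let $\varphi(u)=h_A(u\mid v')-h_A(u\mid v)$.*

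*(a) The function $\varphi(u)-\varphi(-u)$ is linear on $\operatorname{span}(v,v')$.*

*(b) The function $\varphi$ is additive on the cone $\{xv+yv':x\le0\le y\}$.*

*(c) $\varphi(v')=h_B(v'\mid q)-h_B(v\mid q)-h_A(q\mid v)$.*

*Proof.* For $t\in[0,1]$, put
$$v_t=v+tq,\qquad a(t)=\langle q,G(q,v_t)\rangle,\qquad b(t)=\langle q,G(-q,v_t)\rangle.$$
The functions $a$ and $b$ are bounded. They are nondecreasing because they are subgradients of the convex functions $t\mapsto h_B(v_t\mid\pm q)$.

Fix a positive integer $J$ and set $t_l=l/J$. For $0\le l<J$, let $a_l,b_l\ge0$ be the increments of $a,b$ from $t_l$ to $t_{l+1}$, and let
$$\varphi_l(u)=h_A(u\mid v_{t_{l+1}})-h_A(u\mid v_{t_l}).$$
Then $\varphi=\sum_l\varphi_l$. Since $\varphi_l(q)=a_l$ and $\varphi_l(-q)=-b_l$, homogeneity gives
$$\psi_l(r):=\varphi_l(rq)=\begin{cases}a_lr&r\ge0,\\ b_lr&r\le0.\end{cases}$$

Let $u=xv+yv'$ and $r_t=(1-t)y-tx$. For every $t$,
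$$u=r_tq+(x+y)v_t.$$
By Lemma 1, $\varphi_l$ is nonincreasing in direction $v_{t_l}$ and nondecreasing in direction $v_{t_{l+1}}$. So, for either sign of $x+y$, the value $\varphi_l(u)$ lies between $\psi_l(r_{t_l})$ and $\psi_l(r_{t_{l+1}})$. These two numbers differ by at most $(a_l+b_l)|x+y|/J$. The sum $\sum_l(a_l+b_l)$ telescopes and does not depend on $J$. Hence
$$\varphi(xv+yv')=\lim_{J\to\infty}\sum_{l=0}^{J-1}\psi_l\big((1-t_l)y-t_lx\big).\tag{3}$$

Part (a) follows from (3) because $\psi_l(r)-\psi_l(-r)=(a_l+b_l)r$. For (b), all arguments of the $\psi_l$ in (3) are nonnegative when $x\le0\le y$, so each sum is linear on that cone.

For (c), take $x=0$ and $y=1$ and sum by parts:
$$\varphi(v')=\lim_{J\to\infty}\sum_{l=0}^{J-1}a_l(1-t_l)=\lim_{J\to\infty}\frac1J\sum_{l=1}^Ja(t_l)-a(0)=\int_0^1a(t)\,dt-a(0).$$
By (1), the integral is $h_B(v'\mid q)-h_B(v\mid q)$. Finally, $a(0)=h_A(q\mid v)$. ∎

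Fix linearly independent vectors $p,q$. For a function $h$, define
$$\Delta^+h=h(p)+h(q)-h(p+q),\qquad\Delta^-h=h(-p)+h(-q)-h(-p-q),$$
and call $\Delta^+h-\Delta^-h$ the *skew* of $h$. The support function of a centrally symmetric set, such as a segment, has skew $0$. For $p=e_1$ and $q=e_2$, the support function of the triangle with vertices $0,e_1,e_2$ has skew $1$.

**Lemma 7.** *For each nonempty $A\subseteq[N]$, the skew of $h_A(\cdot\mid z)$ is the same for all $z$ whose entries lie in $\operatorname{span}(p,q)\setminus\{0\}$. Denote it by $\operatorname{sk}(A)$. Then*
$$\operatorname{sk}([N])=\sum_{i=1}^N\operatorname{sk}(\{i\}).$$

*Proof.* Suppose one player outside $A$ changes its report from $v$ to $v'$, both nonzero and in $\operatorname{span}(p,q)$. If $v,v'$ are independent, the skew changes by $\Delta^+$ of the function $\varphi(u)-\varphi(-u)$. This is $0$ by Lemma 6(a). If they are parallel, pass through a third vector of the plane. This proves the first claim.

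It remains to show that $\operatorname{sk}(A\cup B)=\operatorname{sk}(A)+\operatorname{sk}(B)$ for disjoint nonempty $A,B$. Let all other players report $p$, and let $H$ be the resulting function $h_{A\cup B}$. Then $H(u)=h_A(u\mid u)=h_B(u\mid u)$. Lemma 6(c) with $v=p$ and $v'=p+q$ gives
$$H(p+q)=h_A(p+q\mid p)+h_B(p+q\mid q)-h_B(p\mid q)-h_A(q\mid p).$$
Subtract this from $H(p)+H(q)=h_A(p\mid p)+h_B(q\mid q)$ to get
$$\Delta^+H=\Delta^+h_A(\cdot\mid p)+\Delta^+h_B(\cdot\mid q).\tag{4}$$
The same argument with $(-q,-p)$ in place of $(p,q)$ gives
$$\Delta^-H=\Delta^-h_A(\cdot\mid-q)+\Delta^-h_B(\cdot\mid-p).\tag{5}$$

For $v=p$ and $v'=-q$, the cone in Lemma 6(b) is generated by $-p$ and $-q$. Therefore $\Delta^-h_A(\cdot\mid-q)=\Delta^-h_A(\cdot\mid p)$. Exchanging the roles of $A$ and $B$, with $v=q$ and $v'=-p$, gives $\Delta^-h_B(\cdot\mid-p)=\Delta^-h_B(\cdot\mid q)$. Substitute these into (5) and subtract the result from (4). ∎

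We now apply this to lotteries. Coordinate $j\in[d]$ will be the probability of $c_j$, so the origin represents the advice. Let $\mathbf 1_T$ be the indicator vector of $T\subseteq[d]$.

**Lemma 8.** *Let $F:(\mathbb R^d)^N\to\{x\in\mathbb R^d_{\ge0}:\sum_jx_j\le1\}$ be truthful, and let $H=h_{[N]}$. Suppose there are $w_1,\dots,w_N$ such that, for every nonempty $T\subseteq[d]$:*

*(i) $H(-\mathbf 1_T)=0$;*

*(ii) for each $i$, $\langle\mathbf 1_T,F\rangle\le w_i$ at every profile where all players other than $i$ report $-\mathbf 1_T$.*

*Then $\sum_{j=1}^dH(e_j)\le1+(d-1)\sum_iw_i$.*

*Proof.* Fix $1\le j<d$ and take $p=\mathbf 1_{[j]}$ and $q=e_{j+1}$. Let $h$ be the function $h_{\{i\}}$ when all other players report $-p-q$.

Outcomes are nonnegative, so $h(p)\le h(p+q)$, and (ii) gives $h(q)\le w_i$. Thus $\Delta^+h\le w_i$. Subadditivity gives $\Delta^-h\ge0$, so $\operatorname{sk}(\{i\})\le w_i$.

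By (i), $\Delta^-H=0$. Lemma 7 now yields
$$H(\mathbf 1_{[j]})+H(e_{j+1})-H(\mathbf 1_{[j+1]})\le\sum_iw_i.$$
Sum over $j$ and use $H(\mathbf 1_{[d]})\le1$. ∎

The last step is to obtain such a map from mechanisms on finite datasets.

*Proof of Theorem 4.* Note that $1-\sigma^*=(1+(d-1)w)/d$. Suppose the theorem fails for some $K$ and $\varepsilon$. Then, for infinitely many $k$, there are $n=n(k)$, $w(k)$, and a strategyproof mechanism $\mathcal M_k$ with consistency $\alpha=1+w(k)(2-2/n)$ that satisfies
$$\max_S\Pr[\mathcal M_k(S,c_0)=c_j]>\frac{1+(d-1)w(k)}d+\varepsilon\qquad\text{for all }j\in[d].\tag{6}$$
The advice is $c_0$ from now on.

**Grouping the agents.** Fix an integer $N_0\ge4$ with $4/N_0<\varepsilon$. Split the agents into $N=\min\{n,N_0\}$ groups whose sizes $n_i$ are as equal as possible. Then $n_i\le n/2$. Passing to a subsequence, we may assume that $N$ does not depend on $k$. Put
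$$w_i(k)=\frac{(\alpha-1)\,n_i}{2(n-n_i)}.$$
If $n\le N_0$, the groups are singletons and $\sum_iw_i(k)=w(k)$. Otherwise, $n_i\le2n/N_0$ and $(\alpha-1)/2\le w(k)$, so the sum is at most $w(k)/(1-2/N_0)$. In both cases,
$$\sum_iw_i(k)\le w(k)+4/N_0.\tag{7}$$

**The limit map.** For $u\in\mathbb R^d$, set $u_0=0$. Let $y^k(u)$ be a fixed label vector with
$$r_j=\Big\lfloor\sqrt k\,\big(u_j-\min_{0\le l\le d}u_l\big)\Big\rfloor$$
ones in block $j$, for $j=0,\dots,d$. For each $u$, this is defined for all large $k$. By (2), these labels have three properties.

- The loss of $c_j$ is $-2\sqrt k\,u_j$ plus a term independent of $j$, up to an error of at most $2$.
- For $u=\pm\mathbf 1_T$, the loss of $c_j$ is exactly a decreasing affine function of $u_j$.
- Every labeling has loss in $[k(1-\delta),k(1+\delta)]$, where $\delta=\sum_lr_l/k$ tends to $0$.

Given $u^1,\dots,u^N\in\mathbb R^d$, let every member of group $i$ report $y^k(u^i)$. Let $F^k(u^1,\dots,u^N)$ list the resulting probabilities of $c_1,\dots,c_d$ under $\mathcal M_k$.

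Fix a free ultrafilter on our set of values of $k$. Along it, every bounded sequence has a limit, and limits preserve weak inequalities that hold for all large $k$. Let $F$ be the pointwise limit of $F^k$, and let $w,w_i$ be the limits of $w(k),w_i(k)$. By Observation 1 and the first property, $F^k$ satisfies each truthfulness inequality up to $O(1/\sqrt k)$. So $F$ is truthful. Let $H=h_{[N]}$.

**Condition (i).** If all agents report the labels of $c_0$, the optimal loss is $0$, and consistency forces the output $c_0$. By Observation 1 and the second property, the probability of $\{c_j:j\in T\}$ is smallest when all agents report $y^k(-\mathbf 1_T)$. It is therefore $0$ at that profile, and $H(-\mathbf 1_T)=0$.

**Condition (ii).** Let group $i$ report $y^k(u)$. Suppose first that everyone else reports the labels of $c_0$. Each of those agents has loss $0$ for $c_0$ and $2k$ for any other labeling. By the third property, $L(c_0)\le n_ik(1+\delta)$ and, for $j\in[d]$,
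$$L(c_j)-L(c_0)\ge2k(n-n_i)-2\delta kn_i\ge2k(n-n_i)(1-\delta).$$
For large $k$, the advice is thus optimal, and consistency gives
$$\Pr[\text{the output is not }c_0]\le\frac{(\alpha-1)L(c_0)}{2k(n-n_i)(1-\delta)}\le w_i(k)\,\frac{1+\delta}{1-\delta}.$$
Now let all agents outside group $i$ switch to $y^k(-\mathbf 1_T)$. By Observation 1, the probability of $\{c_j:j\in T\}$ does not increase. Taking limits gives (ii).

**The contradiction.** By Observation 1, the maximum in (6) is attained when all agents report $y^k(e_j)$. So (6), Lemma 8 and (7) give
$$1+(d-1)w+d\varepsilon\le\sum_{j=1}^dH(e_j)\le1+(d-1)(w+4/N_0).$$
This contradicts $4/N_0<\varepsilon$. ∎

## 4 Arbitrary inputs and homogeneous linear functions

We now let agents hold different inputs. Write $f_\theta(x)=\langle\theta,x\rangle$. The following lower bound, together with Theorem 2(b), proves the second main result.

**Theorem 9.** *Let $n\ge d\ge2$. Consider either of the following problems, where agents may hold different inputs.*

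*(a) Regression with absolute loss, inputs in $\mathbb R^d$ and real labels, over $\{f_\theta:\theta\in\Theta\}$. Here $\Theta$ is any compact set with $\{0,e_1,\dots,e_d\}\subseteq\Theta\subseteq[0,1]^d$.*

*(b) Binary classification on the input space $\{e_1,\dots,e_d\}$, over the $d+1$ labelings $f_\theta$ with $\theta\in\Theta=\{0,e_1,\dots,e_d\}$.*

*Every strategyproof $\sigma$ sensitive mechanism has $\sigma\ge1-1/d$. If it is deterministic, then $\sigma\ge1$.*

In the hard instances, agent $i$ holds almost all the data about coordinate $i$. Low sensitivity forces the mechanism to let this agent move its coordinate while everyone else agrees with the advice. Lemma 1 then shows that the agent keeps this power whatever the others report, and $d$ agents cannot all exercise it at once.

*Proof.* We prove (a) and indicate the changes for (b) at the end. Let $\mathcal M$ be strategyproof and $\sigma$ sensitive with constant $\kappa$, and fix the advice $\theta=0$. Define
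$$x^j=e_j-\sum_{l\ne j}e_l,\qquad g_j(\theta)=\langle\theta,x^j\rangle,\qquad g_j^+=\max\{g_j,0\}.$$
On $[0,1]^d$ we have $|g_j|\le\|\theta\|_1\le d$ and $g_j\le1$. Also $g_i+g_j\le0$ for $i\ne j$. Hence
$$\text{at most one }g_j(\theta)\text{ is positive, and}\quad\sum_jg_j^+(\theta)\le1.\tag{8}$$

Let
$$\Phi(\theta)=(\theta_1,\dots,\theta_d,-|g_1(\theta)|,\dots,-|g_d(\theta)|),\qquad\mathcal U=\mathbb R^d\times\mathbb R^d_{\ge0}.$$
We specify a vector $u=(a,b)\in\mathcal U$ by writing the expression
$$u(\theta)=\langle u,\Phi(\theta)\rangle=\sum_ja_j\theta_j-\sum_jb_j|g_j(\theta)|.$$
Call $v\in\mathcal U$ *cautious* if $v(\theta)\le-\delta\|\theta\|_1$ on $\Theta$ for some $\delta>0$. Every $u\in\mathcal U$ is bounded above by a multiple of $\|\theta\|_1$. So if $v$ is cautious, then $u+sv$ is cautious for all large $s$.

**The inputs.** Fix a positive integer $Q$ and let $k$ be even. Every agent has $k$ *light* copies of each $e_j$ and each $x^j$. Each agent $i\le d$ also has $Qk$ *heavy* copies of $e_i$. Agents $d+1,\dots,n$ always report all zeros.

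If all labels of agent $i\le d$ are zero, its loss is $-k\,z_i(\theta)$, where
$$z_i(\theta)=-Q\theta_i-\sum_j\theta_j-\sum_j|g_j(\theta)|$$
is cautious. For agent $i$, we encode $z_i$ by the all-zero labels. We encode any other $u=(a,b)\in\mathcal U$, for large $k$, as follows.

- Half of the heavy points have label $1$, and the rest have label $0$.
- Among the light copies of $e_j$, exactly $k/2+\lfloor\sqrt k\,a_j\rfloor$ have label $1$, and the rest have label $0$.
- Among the copies of $x^j$, exactly $2\lfloor\sqrt k\,b_j\rfloor$ have label $0$. The rest are split equally between labels $d$ and $-d$.

The resulting loss on $\Theta$ is a constant plus
$$-2\sum_j\lfloor\sqrt k\,a_j\rfloor\theta_j+2\sum_j\lfloor\sqrt k\,b_j\rfloor\,|g_j(\theta)|=-2\sqrt k\,u(\theta)+O(d^2).$$

For each profile in $\mathcal U^d$, run $\mathcal M$ on its encoding, and let $F$ be the limit of $\mathbb E[\Phi(\theta)]$ along a fixed free ultrafilter on the even integers. Each truthfulness inequality holds up to $O(d^2/\sqrt k)$ before the limit, so $F$ is truthful.

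The set $\Phi(\Theta)$ and its convex hull are compact. So each value of $F$ equals $\mathbb E[\Phi(\theta)]$ for some distribution on $\Theta$, which can be taken to be a point mass if $\mathcal M$ is deterministic. Expectations at profiles of $F$ refer to these distributions.

**Cautious profiles return the advice.** At the encoding of $(z_1,\dots,z_d)$, the advice has risk $0$. Sensitivity then forces $\theta=0$, so $F=0$ at this profile. If $F=0$ at some profile and one player switches to a cautious $v$, truthfulness gives $\mathbb E[v(\theta)]\ge0$. Hence $\theta=0$ almost surely again. It follows that $F=0$ whenever all reports are cautious.

**Cautious opponents are interchangeable.** Fix a player $i$ and cautious reports for the others. Let one of the others switch from $v$ to another cautious report $v'$. Let $\varphi$ be the resulting change in $h_{\{i\}}$.

For any $u\in\mathcal U$ and large $s$, both $u+sv$ and $u+sv'$ are cautious, so $\varphi$ vanishes at both. Lemma 1 gives $\varphi(u)=0$. Thus $h_{\{i\}}(u\mid\cdot)$ has the same value, say $h_i(u)$, for all cautious reports of the others.

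**Each agent can move its own coordinate.** Consider the dataset where agent $i\le d$ labels its heavy points $1$ and every other label is $0$. Its total loss is
$$L(f_\theta)=Qk\,\big(1-g_i(\theta)\big)+nk\sum_j\big(\theta_j+|g_j(\theta)|\big).$$
This equals $Qk$ at the advice and $nk(d+1)$ at $\theta=e_i$. By sensitivity, the output of $\mathcal M$ on this dataset satisfies
$$\mathbb E[g_i(\theta)]\ge\tau,\qquad\text{where }\tau=1-\sigma-\frac{\kappa n(d+1)}Q.$$
If the true labels of agent $i$ encode $g_i$, it could misreport the labels above. Strategyproofness therefore gives, in the limit, $h_i(g_i)\ge\tau$.

**No other reports can prevent the move.** For $\delta>0$, let
$$v(\theta)=-\tfrac12\big(g_i(\theta)+|g_i(\theta)|\big)-\delta\sum_j\theta_j=-g_i^+(\theta)-\delta\|\theta\|_1.$$
This is a cautious element of $\mathcal U$. Suppose player $i$ reports $g_i$ and all other players report $v$. Then $\mathbb E[g_i(\theta)]=h_i(g_i)\ge\tau$, so $\mathbb E[v(\theta)]\le-\tau$.

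By Observation 1, no other joint report of those players gives a larger value of $\mathbb E[v(\theta)]$. Hence $\mathbb E[g_i^+(\theta)]\ge\tau-\delta d$ at every profile where player $i$ reports $g_i$. Letting $\delta\to0$ gives $\mathbb E[g_i^+(\theta)]\ge\tau$ at all such profiles.

**Conclusion.** At the profile $(g_1,\dots,g_d)$, this inequality holds for every $i$ at once. By (8), $d\tau\le1$. If the outcome is a single point, then some $g_i^+$ vanishes there, so $\tau\le0$. Since $\kappa$ does not depend on $Q$, letting $Q\to\infty$ proves both claims for (a).

For (b), omit the points $x^j$ and their terms in $z_i$, in the encoding and in $L$. Take $\Phi(\theta)=\theta$ and $\mathcal U=\mathbb R^d$. All labels are then binary, and the total loss at $e_i$ in the dataset above drops to $nk$. On $\{0,e_1,\dots,e_d\}$ we have $g_i^+(\theta)=\theta_i$, so the utility $v$ is linear and still belongs to $\mathcal U$. The rest of the proof is unchanged. ∎

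## References

[1] P. Agrawal, E. Balkanski, V. Gkatzelis, T. Ou, and X. Tan. Learning-augmented mechanism design: Leveraging predictions for facility location. In *EC*, 2022.

[2] E. Balkanski and C. Zhu. Strategyproof learning with advice. In *ALT*, 2025. Full version: arXiv:2411.07354.

[3] S. Chen and P. Wang. Strategy-proof choice on strictly convex frontiers. arXiv:2609.26302, 2026.

[4] G. Christodoulou, A. Sgouritsa, and I. Vlachos. Mechanism design augmented with output advice. arXiv:2406.14165, 2024.

[5] O. Dekel, F. Fischer, and A. D. Procaccia. Incentive compatible regression learning. *Journal of Computer and System Sciences*, 76(8):759–777, 2010.

[6] B. Dutta, H. Peters, and A. Sen. Strategy-proof cardinal decision schemes. *Social Choice and Welfare*, 28:163–179, 2007.

[7] A. Gibbard. Manipulation of schemes that mix voting with chance. *Econometrica*, 45(3):665–681, 1977.

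[8] Y. Huang, Y. Pan, M. Mitzenmacher, M. Tambe, and Y. Chen. Tight efficiency guarantees for strategyproof linear regression. arXiv:2609.33976, 2026.

[9] A. Hylland. Strategy proofness of voting procedures with lotteries as outcomes and infinite sets of strategies. Manuscript, 1980.

[10] R. Meir, S. Almagor, A. Michaely, and J. S. Rosenschein. Tight bounds for strategyproof classification. In *AAMAS*, 2011.

[11] R. Meir, A. D. Procaccia, and J. S. Rosenschein. Algorithms for strategyproof classification. *Artificial Intelligence*, 186:123–156, 2012.

[12] C. Xu and P. Lu. Mechanism design with predictions. In *IJCAI*, 2022.
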